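# Limits to Hölder Continuity of Solution Sets for Parametric Weak Vector Equilibrium and Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the continuity theorems of Preechasilp and Wangkeeree (2015) can be improved to uniform Hölder estimates. The parameter is the feasible set, a compact convex subset of the unit ball of a Banach space $X$. The data are continuous and cone-convex, bifunctions are monotone and vanish on the diagonal, and problems in which every feasible point is always a solution are excluded. If $\dim X\ge2$, no problem has an exponent above $1/2$. For vector optimization on $X=\ell_p$ or $L_p$, $2<p<\infty$, with values in a Banach space $Y$, the best exponent over all objectives and all normal ordering cones is exactly $1/2$ if $Y$ contains an isomorphic copy of $X$, and exactly $1/p$ otherwise. On $\ell_p^n$, with the Pareto order and normalized Lipschitz data, a dimension-free exponent above $1/p$ is possible if and only if the number of criteria is at least exponential in $n$. For $p>4$ the dichotomy fails for equilibrium problems: bifunctions with values in the space of convergent sequences achieve every exponent below $1/4$ on every separable $X$.

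## 1. Introduction

Vector equilibrium problems give a common framework for vector optimization and vector variational inequalities. A basic question about them is how the solution set responds to a change in the data.

In 2008, Gong [1] proved continuity of the weak solution mapping by scalarization, under strict monotonicity. In 2014, Peng and Chang [2] obtained lower semicontinuity with strict monotonicity at the reference parameter only. In 2015, Preechasilp and Wangkeeree [3, Theorems 16 and 17] used monotonicity and strict cone-convexity instead, so that vector optimization is covered. Hölder estimates are known under strong monotonicity, strong pseudomonotonicity, or growth assumptions (see [4–7]), and also for approximate solutions [8].

These results give sufficient conditions. They leave open whether some other assumption would give a better estimate. To decide this, one needs lower bounds that hold for every problem in the class. The closest results we know are scalar. Metric projections in Hilbert space are $1/2$-Hölder in the feasible set [9], the modulus of convexity of a norm is at most quadratic [10], and a bounded uniformly convex function restricts the geometry of its domain (see [11] and [12, Proposition 2.1]). They do not settle the vector case, because a Hölder stable vector problem need not have any uniformly convex scalarization (Remark 7).

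In this paper, we take the feasible set as the parameter and study the uniform modulus of continuity of the solution mapping. For nontrivial admissible problems, in the sense of Definition 1, we prove the following.

(a) In dimension at least two, the Hölder exponent never exceeds $1/2$ (Theorem 4).

(b) For optimization on $\ell_p$ or $L_p$, $2<p<\infty$, with a normal cone, an exponent above $1/p$ forces the decision space to embed linearly in the objective space. When it embeds, $1/2$ is attained for a suitable cone (Theorem 14).

(c) For the same $p$ and normalized Lipschitz data on $\ell_p^n$, exponentially many Pareto criteria are necessary and sufficient for a dimension-free exponent above $1/p$ (Corollary 10).

(d) Equilibrium problems with a convergent sequence of criteria reach every exponent below $1/4$ on every separable Banach space (Theorem 11). Hence (b) does not extend to them when $p>4$.

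All our examples satisfy the hypotheses of [3].

Section 2 fixes the setting. Section 3 treats equilibrium problems and proves (a), (c), and (d). Section 4 proves the dichotomy (b).

## 2. Preliminaries

Let $X$ and $Y$ be nonzero real Banach spaces. We write $B$ for the closed unit ball of $X$, and $B(a,r)$ for the closed ball with center $a$ and radius $r$. Let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and fix $e\in\operatorname{int}C$. We write $u\le w$ if $w-u\in C$, and $u<w$ if $w-u\in\operatorname{int}C$. With $C^*$ the dual cone, put

$$B_e^*=\{\xi\in C^*:\xi(e)=1\},\qquad \chi(u)=\max_{\xi\in B_e^*}\xi(u)=\min\{t:u\le te\}. \tag{1}$$

The function $\chi$ is continuous, sublinear, and increasing. Moreover, $u\le0$ if and only if $\chi(u)\le0$, and $u<0$ if and only if $\chi(u)<0$. The cone is *normal* if $\max_{\xi\in B_e^*}|\xi(\cdot)|$ is an equivalent norm on $Y$. A Banach space *embeds* in $Y$ if it is linearly isomorphic to a closed subspace of $Y$.

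Let $\mathcal K$ be the family of nonempty compact convex subsets of $B$, with the Hausdorff distance $H$. For $f:B\times B\to Y$, $K\in\mathcal K$, and $\xi\in B_e^*$, the weak and the $\xi$-efficient solution sets are

$$\begin{aligned}S(K)&=\{x\in K: f(x,y)\notin-\operatorname{int}C\ \ \forall y\in K\},\\ S_\xi(K)&=\{x\in K:\xi(f(x,y))\ge0\ \ \forall y\in K\}.\end{aligned} \tag{2}$$

A mapping $g:B\to Y$ is *$C$-convex* if $g(tx+(1-t)y)\le tg(x)+(1-t)g(y)$ for all $x,y\in B$ and $0<t<1$. It is *$C$-strictly convex* if this holds with $<$ whenever $x\ne y$.

**Definition 1.** A bifunction $f:B\times B\to Y$ is called

(i) *admissible* if it is continuous and, for all $x,y\in B$, $f(x,x)=0$, $f(x,\cdot)$ is $C$-convex, and $f(x,y)+f(y,x)\le0$ (monotonicity);

(ii) *nontrivial* if $f(z,w)<0$ for some $z,w\in B$, or equivalently, if $S(K)\ne K$ for some $K\in\mathcal K$.

A continuous $C$-convex objective $g$ is identified with the admissible bifunction $g(y)-g(x)$.

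**Lemma 2** (see [13]). *Let $K\in\mathcal K$, and let $\Theta:K\times K\to\mathbb R$ be continuous, convex in the second variable, and zero on the diagonal. Then some $x\in K$ satisfies $\Theta(x,y)\ge0$ for all $y\in K$.*

Thus, for admissible $f$, the set $S(K)$ is compact and $\emptyset\ne S_\xi(K)\subset S(K)$. If each $f(x,\cdot)$ is also $C$-strictly convex, then $S$ is continuous on $\mathcal K$ by [3, Theorem 16]. We study the nondecreasing function

$$\omega_f(\delta)=\sup\{H(S(K),S(K')):K,K'\in\mathcal K,\ H(K,K')\le\delta\}. \tag{3}$$

We say that $f$ *has exponent* $\alpha$ if $\omega_f(\delta)=O(\delta^\alpha)$ as $\delta\to0$. Multiplying $f$ by a positive constant changes neither $S$ nor $\omega_f$.

Two elementary facts will be used repeatedly.

**Lemma 3.** *Let $f$ be admissible.*

(i) *If $z$ lies strictly between $x$ and $w$, and $f(z,w)<0$, then $f(x,z)<0$.*

(ii) *If $f$ is nontrivial, then, after multiplying $f$ by a positive constant, there are $a,v\in X$ and $r>0$ such that*

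$$x\in\operatorname{int}B,\qquad x\pm v\in B,\qquad f(x,x+v)\le-e\qquad\forall x\in B(a,r). \tag{4}$$

*Proof.* (i) For some $t\in(0,1)$ we have $0=f(z,z)\le tf(z,x)+(1-t)f(z,w)$. Hence $f(z,x)>0$, and monotonicity gives $f(x,z)<0$.

(ii) By continuity, $f(a,w)<0$ for some $a,w\in\operatorname{int}B$. Put $v=t(w-a)$, with $t\in(0,1)$ so small that $a\pm v\in\operatorname{int}B$. Then $f(a,a+v)\le tf(a,w)<0$. Rescale $f$ so that $f(a,a+v)<-e$, and take $r$ small. $\square$

## 3. Main Results

We begin with a bound that holds for every ordered space $(Y,C)$.

**Theorem 4.** *Assume that*

(i) $\dim X\ge2$;

(ii) *$f$ is admissible and nontrivial.*

*Then there is $\gamma>0$ such that $\omega_f(\delta)\ge\gamma\sqrt\delta$ for all small $\delta>0$.*

*Proof.* Take $a,v,r$ as in (4), and let $P$ be a two-dimensional subspace containing $v$. Give $P$ a Euclidean norm with $\kappa\|\cdot\|_2\le\|\cdot\|\le\|\cdot\|_2$, where $\kappa>0$. Let $u(\theta)$ be the Euclidean unit vector at oriented angle $\theta$ from $v$. For $x\in B(a,r)$, the set

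$$Q(x)=\{d\in P:\ x+td\in B\text{ and }f(x,x+td)<0\text{ for some }t>0\}$$

is an open convex cone in $P$ that contains $v$ but not $0$. Therefore

$$\{\theta\in[0,\pi]:u(\theta)\in Q(x)\}=[0,\theta(x)),\qquad 0<\theta(x)\le\pi. \tag{5}$$

Fix $N\in\mathbb N$, put $\lambda=r/N$ and $\eta=\pi/N$, and suppose that $\omega_f(\lambda\eta)<\kappa\lambda$. Starting from $x_0=a$, define for $0\le k<N$

$$\beta_k=\max\{\theta(x_k)-\eta,0\},\qquad x_{k+1}=x_k+\lambda u(\beta_k).$$

The segments $K=[x_k,x_k+\lambda u(\theta(x_k))]$ and $K'=[x_k,x_{k+1}]$ lie in $B(a,r)$, and $H(K,K')\le\lambda\eta$. By (5), $x_k\in S(K)$.

If $u(\beta_k)\in Q(x_{k+1})$, then Lemma 3(i) gives $S(K')=\{x_{k+1}\}$. This is impossible, since $\|x_{k+1}-x_k\|\ge\kappa\lambda$. Hence $0<\theta(x_{k+1})\le\beta_k$, and so $\theta(x_{k+1})\le\theta(x_k)-\eta$. After $N$ steps we obtain $\theta(x_N)\le0$, contrary to (5).

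Thus $\omega_f(\pi r/N^2)\ge\kappa r/N$ for every $N$, which proves the theorem. $\square$

Our examples will be verified with the next estimate. It combines domination with a growth condition, a scheme familiar from Bednarczuk's work on vector optimization [7].

**Theorem 5.** *Let $f$ be admissible. Assume that there are $L,\kappa,q>0$ such that, for all $x,y,x',y'\in B$,*

(i) $f(x,y)-f(x',y')\le L(\|x-x'\|+\|y-y'\|)e$;

(ii) *$f(x,y)\le0$ implies $f(x,\frac{x+y}2)\le-\kappa\|x-y\|^qe$.*

*Then $\omega_f(\delta)\le\delta+(2L\delta/\kappa)^{1/q}$.*

*Proof.* Let $H(K,K')\le\delta$ and $x\in S(K)$. Choose $x_1\in K'$ with $\|x-x_1\|\le\delta$. Lemma 2, applied on $K'$ to

$$\Theta(u,y)=\chi\big(f(u,y)-f(u,x_1)\big)-\chi\big(-f(u,x_1)\big),$$

gives $x'\in K'$ with $\Theta(x',\cdot)\ge0$. Since $\Theta(x',y)\le\chi(f(x',y))$, we have $x'\in S(K')$. The inequality $\Theta(x',x_1)\ge0$ says that $f(x',x_1)\ge0$. By monotonicity, $f(x_1,x')\le0$.

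Choose $y\in K$ within distance $\delta$ of $(x_1+x')/2$. By (i) and (ii),

$$f(x,y)\le\big(2L\delta-\kappa\|x_1-x'\|^q\big)e.$$

The coefficient on the right is nonnegative because $x\in S(K)$. Hence $\|x-x'\|\le\delta+(2L\delta/\kappa)^{1/q}$. The same argument applies with $K$ and $K'$ exchanged. $\square$

When $X$ is separable, we fix a strictly convex norm $|\cdot|$ with $\|x\|\le|x|\le2\|x\|$ (see [14]). Its square is strictly convex, and

$$\tfrac12|x|^2+\tfrac12|y|^2-\big|\tfrac{x+y}2\big|^2\ge\tfrac14(|x|-|y|)^2. \tag{6}$$

The following example shows that Theorem 4 is sharp. It is modeled on the order used in Ekeland's principle [15].

**Example 6.** Let $X$ be separable, and let $T:X\to Y$ be a bounded linear operator such that, for some $\kappa>0$,

$$\kappa\|d\|\le\chi(Td)\le\|d\|\qquad\forall d\in X. \tag{7}$$

Put $g(x)=Tx+2|x|^2e$. This objective is Lipschitz and $C$-strictly convex, and it satisfies Theorem 5(i) with $L=17$. It is nontrivial, since $g(0)-g(z)\le-e$ when $\|z\|=1$.

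If $g(y)\le g(x)$, then $\kappa\|y-x\|\le2(|x|^2-|y|^2)\le8(|x|-|y|)$. By (6),

$$g\big(\tfrac{x+y}2\big)-g(x)\le-\tfrac12(|x|-|y|)^2e\le-\tfrac{\kappa^2}{128}\|x-y\|^2e.$$

Hence $\omega_g(\delta)\le M\sqrt\delta$ for $\delta\le1$, where $M$ depends only on $\kappa$.

*Remark 7.* Example 6 applies to $X=c_0$, with $Y=c_0\times\mathbb R$, $C=\{(z,t):\|z\|\le t\}$, $e=(0,1)$, and $Tz=(z,0)$. The ball of $c_0$ carries no bounded uniformly convex function [12, Proposition 2.1]. Lower bounds for vector problems therefore cannot be read off from the scalar theory.

Our remaining lower bounds rest on the next lemma. Its second hypothesis involves only one scalarization.

**Lemma 8.** *Let $f$ be admissible and satisfy (4). Let $x,y\in B(a,r)$, $d=y-x$, $\xi\in B_e^*$, and $0<\tau\le1/6$. Assume that*

(i) $f(x,x+d/4)\ge-\tau e$;

(ii) $\xi(f(y,y-d/4))\ge-\tau$.

*Then $\omega_f(8\tau)\ge\|d\|/2-2\tau$.*

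*Proof.* For $s\in[0,1]$, put

$$\sigma(s)=x+sd+2\tau(1-4s)v,\qquad \rho(s)=x+sd+2\tau(4s-3)v.$$

By (4), $\|v\|\le1$, and the segments $K=\sigma([0,1])$ and $K'=\rho([0,1])$ lie in $B$. Also $H(K,K')\le8\tau$.

Let $z=\sigma(1/4)=x+d/4$. Monotonicity and (i) give $f(z,x)\le\tau e$. Convexity and (4) give $f(z,z+2\tau v)\le-2\tau e$. Since $\sigma(1/8)$ is the midpoint of $x$ and $z+2\tau v$, we get $f(z,\sigma(1/8))<0$. By Lemma 3(i),

$$S(K)\subset\sigma([0,1/4]).$$

Now apply the same argument to the scalar bifunction $\xi\circ f$, with $x$ and $y$ exchanged. By (ii), it gives

$$\emptyset\ne S_\xi(K')\subset\rho([3/4,1]).$$

The distance between $\sigma([0,1/4])$ and $\rho([3/4,1])$ is at least $\|d\|/2-2\tau$. Since $S_\xi(K')\subset S(K')$, the lemma follows. $\square$

We next count criteria. Let $Y=\mathbb R^m$, $C=\mathbb R_+^m$, and $e=(1,\dots,1)$. For $L\ge1$, call $f$ *$L$-normalized* if each component is $L$-Lipschitz in each variable and $f(z,w)\le-e$ for some $z,w\in B$. This is a dimension-free form of nontriviality.

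**Theorem 9.** *Assume that*

(i) *$X=\ell_p^n$ with $2<p<\infty$;*

(ii) *$f:B\times B\to\mathbb R^m$ is admissible and $L$-normalized.*

*Then there is $\gamma>0$, depending only on $p$ and $L$, such that*

$$\omega_f(\delta)\ge\gamma\,\delta^{1/p}\qquad\text{whenever}\qquad\frac1\gamma\Big(\frac{\log 2m}{n}\Big)^{1/p}\le\delta\le\gamma. \tag{8}$$

*Proof.* Put $r=1/(16L)$, $a=(1-2r)z$, $w'=(1-2r)w$, and $v=\frac r2(w'-a)$. For $x\in B(a,r)$ we have

$$f(x,x+w'-a)\le(-1+6Lr)e\le-e/2.$$

Thus (4) holds after $f$ is replaced by $4f/r$, which we now do. For $x\in B(a,r)$, fix a subgradient $\zeta_j(x)$ of the component $f_j(x,\cdot)$ at $x$. Then $\|\zeta_j(x)\|_{p'}\le4L/r$, where $p'=p/(p-1)$.

We need a standard estimate for independent uniform signs $\varepsilon_i$ (compare [16]). If $\|b_j\|_{p'}\le1$ for $j\le m$, and $R=\log2m$, then

$$\mathbb E\max_{j\le m}\Big|\sum_i b_{ji}\varepsilon_i\Big|\le3R^{1/p}. \tag{9}$$

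Indeed, the coordinates of $b_j$ of modulus greater than $R^{-1/p'}$ have $\ell_1$-norm at most $R^{1/p}$. The others have $\ell_2$-norm at most $R^{1/p-1/2}$. By the subgaussian maximal inequality, they contribute at most $\sqrt{2R}\,R^{1/p-1/2}$.

Let $N$ be an integer with $24L\le N\le(n/R)^{1/p}$. Choose $N$ disjoint blocks of $\lfloor n/N\rfloor$ coordinates. Let $d_k$ have entries $rn^{-1/p}\varepsilon_i$ on the $k$th block and zeros elsewhere, and put $y=a+\sum_kd_k$. Then $y$ and all $y-d_k$ lie in $B(a,r)$, and $\|d_k\|\ge r(2N)^{-1/p}$.

Since $\|\sum_k\pm d_k\|\le r$, we have $\sum_k|\langle\zeta_1(y),d_k\rangle|\le4L$. Since $y-d_k$ is independent of $d_k$, (9) gives

$$\mathbb E\max_j|\langle\zeta_j(y-d_k),d_k\rangle|\le12L(R/n)^{1/p}\le12L/N.$$

Averaging over $k$ and the signs, we find one choice for which

$$\max_j|\langle\zeta_j(y-d_k),d_k\rangle|+|\langle\zeta_1(y),d_k\rangle|\le16L/N.$$

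By the subgradient inequality, Lemma 8 applies with $x=y-d_k$, $\tau=4L/N$, and $\xi$ the first coordinate. Therefore

$$\omega_f(32L/N)\ge\tfrac r2(2N)^{-1/p}-8L/N.$$

Taking $N=\lceil32L/\delta\rceil$ gives (8) for a sufficiently small $\gamma$. $\square$

**Corollary 10.** *Let $2<p<\infty$, and let $(m_n)$ be a sequence of positive integers. The following are equivalent.*

(i) *There are $L$, $M$, and $\alpha>1/p$ such that, for all large $n$, some admissible $L$-normalized $f$ on $\ell_p^n$ with $m_n$ criteria satisfies $\omega_f(\delta)\le M\delta^\alpha$ for $\delta\le1$.*

(ii) *Statement (i) holds with $\alpha=1/2$ and with strictly convex vector optimization problems.*

(iii) $\liminf_n n^{-1}\log m_n>0$.

*Proof.* Clearly (ii) implies (i). If (iii) fails, the left endpoint of the range in (8) tends to zero along a subsequence, and so (i) fails.

Assume (iii). Fix $k$ such that $k\,5^{\lceil n/k\rceil}\le m_n$ for all large $n$. Split the coordinates into $k$ blocks of size at most $\lceil n/k\rceil$. In the dual unit sphere of each block, choose a $1/2$-net with at most $5^{\lceil n/k\rceil}$ elements. Use these functionals, with repetitions if necessary, as the rows of $T:\ell_p^n\to\mathbb R^{m_n}$. Then (7) holds with $\kappa=1/(2k)$, and Example 6 gives (ii). $\square$

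Example 6 uses a linear embedding of $X$ in $Y$. The next construction needs none. Let $\mathbf c$ be the space of convergent real sequences, ordered by its cone $C$ of nonnegative sequences, with $e=(1,1,\dots)$. This cone is normal. The use of finitely many coordinates at each level is in the spirit of Aharoni's embedding [17]. The function $b$ below was suggested by the Cramér–von Mises functional of Lehmann's two-sample test [18].

**Theorem 11.** *Let $X$ be separable and $0<\alpha<1/4$. There is a nontrivial admissible Lipschitz bifunction $f:B\times B\to\mathbf c$ such that*

(i) *$f(x,y)+f(y,x)=0$ for all $x,y\in B$;*

(ii) *each $f(x,\cdot)$ is $C$-strictly convex;*

(iii) *$f$ has exponent $\alpha$.*

*Proof.* We may assume that $1/\alpha=3+s$ with $1<s\le2$. Call a bifunction *skew* if it satisfies (i). Below, $\gamma_1,\gamma_2,\gamma_3$ are positive constants depending only on $s$.

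*Step 1: construction.* Choose finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with dense union. Put $u_0\equiv1$, and $u_n=\operatorname{dist}(\cdot,E_n)$ for $n\ge1$. For $x\in B$, let $U_x:[0,\infty)\to[0,1]$ be the piecewise linear function with $U_x(n)=u_n(x)$. It decreases from $1$ to $0$, so $\nu_x=-dU_x$ is a probability measure, under which $U_x$ is uniformly distributed on $[0,1]$. For fixed $t$, the function $x\mapsto U_x(t)$ is convex and $1$-Lipschitz. Define

$$b(x,y)=\int(U_x+U_y)^s\,d\nu_x-\frac{2^s}{s+1},\qquad \psi(x,y)=b(x,y)+7(|y|^2-|x|^2). \tag{10}$$

Since $\int(U_x+U_y)^s\,d(\nu_x+\nu_y)=2^{s+1}/(s+1)$, the function $b$ is skew. It is convex and $4$-Lipschitz in $y$. By skewness, it is also $4$-Lipschitz in $x$.

Choose nonempty finite subsets $\Lambda_0\subset\Lambda_1\subset\cdots$ of the dual unit ball with $\max_{\ell\in\Lambda_n}\ell(z)\ge\|z\|/2$ for $z\in E_{n+1}$. Then

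$$\max_{\ell\in\Lambda_n}\ell(z)\ge\tfrac12\|z\|-\tfrac32u_{n+1}(z)\qquad\forall z\in X. \tag{11}$$

For $n\ge0$ and $\ell\in\Lambda_n$, put

$$\begin{aligned}h_{n,\ell}(x,y)&=u_n(y)(1-\ell(x))-u_n(x)(1-\ell(y))\\&=u_n(x)\,\ell(y-x)+(1-\ell(x))(u_n(y)-u_n(x)).\end{aligned} \tag{12}$$

These functions are skew, convex in $y$, and $3$-Lipschitz in each variable. For fixed $x,y$, they tend to zero as $n\to\infty$, uniformly in $\ell$. List the pairs $(n,\ell)$ in order of increasing $n$, and set

$$f(x,y)=\big(h_{n,\ell}(x,y)+\psi(x,y)\big)_{n,\ell}\in\mathbf c.$$

Then $f$ is admissible and Lipschitz, and it satisfies (i) and (ii). If $\|x\|=1$, then $f(x,0)\le(2+4-7)e$, so $f$ is nontrivial.

*Step 2: the gain at a midpoint.* Let $f(x,y)\le0$ and $\varepsilon=\|x-y\|\in(0,2]$. Put

$$\Gamma=\tfrac12\psi(x,y)-\psi\big(x,\tfrac{x+y}2\big),\qquad W=U_y-U_x.$$

Convexity of $h_{n,\ell}(x,\cdot)$ gives $f(x,\frac{x+y}2)\le-\Gamma e$. By Theorem 5, it suffices to bound $\Gamma$ below by a constant multiple of $\varepsilon^{3+s}$.

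We have $b(x,y)=\int[(2U_x+W)^s-(2U_x)^s]\,d\nu_x$ and $U_{(x+y)/2}\le U_x+W/2$. Between $2U_x$ and $2U_x+W$, the second derivative of $t^s$ is at least $s(s-1)(2U_x+|W|)^{s-2}$. Together with (6), this gives

$$\Gamma\ge\frac{s(s-1)}8\int W^2(2U_x+|W|)^{s-2}\,d\nu_x+\frac74(|y|-|x|)^2. \tag{13}$$

The weight $(2U_x+|W|)^{s-2}$ is at least $1/3$, while

$$|\psi(x,y)|\le4\int|W|\,d\nu_x+28\,\big||y|-|x|\big|.$$

The Cauchy–Schwarz inequality therefore yields

$$\Gamma\ge\gamma_1\psi(x,y)^2. \tag{14}$$

*Step 3: two cases.* Let $I=\{t:\varepsilon/40\le U_x(t)\le\varepsilon/20\}$ and $w_0=\varepsilon^2/640$. Then $\nu_x(I)=\varepsilon/40$.

Suppose first that $|W|\ge w_0$ throughout $I$. The function $w\mapsto w^2(2U_x+w)^{s-2}$ is increasing, and $2U_x+w_0\le\varepsilon$ on $I$. So the integrand in (13) is at least $w_0^2\varepsilon^{s-2}$ on $I$, and $\Gamma\ge\gamma_2\varepsilon^{3+s}$.

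Otherwise, $|W(t)|<w_0$ for some $t\in I$. With $n=\lfloor t\rfloor$, we have

$$u_{n+1}(y-x)\le U_x(t)+U_y(t)\le3\varepsilon/20.$$

By (11), some $\ell\in\Lambda_n\subset\Lambda_{n+1}$ satisfies $\ell(y-x)\ge\varepsilon/4$. Since $f(x,y)\le0$, both $h_{n,\ell}(x,y)$ and $h_{n+1,\ell}(x,y)$ are at most $-\psi(x,y)$. Interpolating between them and using (12), we obtain

$$-\psi(x,y)\ge U_x(t)\,\ell(y-x)+(1-\ell(x))W(t)\ge\frac{\varepsilon^2}{160}-2w_0=\frac{\varepsilon^2}{320}.$$

By (14), $\Gamma\ge\gamma_3\varepsilon^4\ge\frac12\gamma_3\varepsilon^{3+s}$. $\square$

## 4. Vector Optimization Problem

We now take $f(x,y)=g(y)-g(x)$, so that $S(K)$ is the set of weakly efficient points of $g$ on $K$. We show that, on the spaces considered below, the linear embedding used in Example 6 cannot be avoided.

The first step supplies approximate linear minorants, with no Radon–Nikodým assumption on $Y$. The smoothing argument is standard (see [19, Chapter 6]).

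**Lemma 12.** *Let $E$ be a separable Banach space, and let $G:\{z\in E:\|z\|\le2r\}\to Y$ be Lipschitz and $C$-convex. For each $\eta>0$ there is a bounded linear operator $T:E\to Y$ such that*

$$G(z)\ge G(0)+Tz-\eta e\qquad\text{whenever }\|z\|\le r.$$

*Proof.* Let $L$ be a Lipschitz constant of $G$, let $(z_i)$ be dense in the unit ball of $E$, and let $0<\lambda<r$. Take independent real random variables $\theta_i$, $i\ge1$, with smooth densities supported in $[-2^{-i}\lambda,2^{-i}\lambda]$. For $\|z\|\le r$, put

$$\widetilde G(z)=\mathbb E\,G\Big(z+\sum_i\theta_iz_i\Big).$$

This mapping is $C$-convex and $L$-Lipschitz, and $\|\widetilde G-G\|\le L\lambda$.

For each $n$, the map $t\mapsto\widetilde G(\sum_{i\le n}t_iz_i)$ is, near $0\in\mathbb R^n$, a convolution with a smooth density. Hence

$$Tz=\lim_{t\downarrow0}\frac{\widetilde G(tz)-\widetilde G(0)}t$$

exists and is linear on the span of the $z_i$, with norm at most $L$. Extend $T$ to $E$ by continuity.

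Convexity and closedness of $C$ give $\widetilde G(z)\ge\widetilde G(0)+Tz$ for $\|z\|\le r$, first on the span and then by density. Finally, choose $\lambda$ so small that every vector of norm at most $2L\lambda$ is $\ge-\eta e$. $\square$

For $p<\infty$, let $(\sum E)_p$ be the $\ell_p$-sum of countably many copies of $E$. For $p=\infty$, let it be the $c_0$-sum, and read $1/p$ as $0$.

**Theorem 13.** *Let $E$ be a separable Banach space and $2<p\le\infty$. Assume that*

(i) *$(\sum E)_p$ embeds in $X$;*

(ii) *$E$ does not embed in $Y$;*

(iii) *$g:B\to Y$ is continuous, $C$-convex, and nontrivial;*

(iv) *$C$ is normal, or $g$ is locally Lipschitz on $\operatorname{int}B$.*

*Then there is $\gamma>0$ such that $\omega_g(\delta)\ge\gamma\delta^{1/p}$ for all small $\delta>0$. In particular, $S$ is not uniformly continuous if $p=\infty$.*

*Proof.* Rescale $g$ and choose $a,v,r$ as in (4). The convex functions $\xi\circ g$, $\xi\in B_e^*$, are uniformly bounded near $a$, and hence uniformly Lipschitz near $a$. In either case of (iv), we may therefore decrease $r$ so that $g$ is Lipschitz on $B(a,3r)\subset B$. Fix $\xi\in B_e^*$, and let $M$ be the oscillation of $\xi\circ g$ on $B(a,r)$.

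Let $J:(\sum E)_p\to X$ be linear with $\kappa\|z\|\le\|Jz\|\le\|z\|$, where $\kappa>0$. Let $J_k$ be its restriction to the $k$th copy of $E$. Fix an integer $N\ge6(M+2)$. Starting from $x_0=a$, we construct points

$$x_k=x_{k-1}+d_k,\qquad d_k=J_kz_k,\qquad\|z_k\|=rN^{-1/p}\qquad(1\le k\le N).$$

Any points of this form lie in $B(a,r)$.

Given $x_{k-1}$, apply Lemma 12 to $G(z)=g(x_{k-1}+J_kz)$ with $\eta=1/N$. By (ii), the resulting operator $T$ is not bounded below. We can therefore choose $z_k$ of the prescribed norm with $Tz_k\ge-e/N$. Then

$$g(x_{k-1}+td_k)\ge g(x_{k-1})-\frac2Ne\qquad\forall t\in[0,1]. \tag{15}$$

The $N$ numbers $\xi(g(x_k)-g(x_{k-1}))$ have sum at most $M$. Choose $k$ for which this number is at most $M/N$, and put $x=x_{k-1}$, $y=x_k$, and $d=d_k$. Using (15) with $t=1/4$ and $t=3/4$, we get

$$g(x+d/4)-g(x)\ge-\frac2Ne,\qquad\xi\big(g(y-d/4)-g(y)\big)\ge-\frac{M+2}N.$$

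Lemma 8 with $\tau=(M+2)/N$ now gives

$$\omega_g\Big(\frac{8(M+2)}N\Big)\ge\frac{\kappa r}2N^{-1/p}-\frac{2(M+2)}N.$$

For large $N$ the right side is at least $\kappa rN^{-1/p}/4$. Since $\omega_g$ is nondecreasing, the theorem follows. $\square$

We can now determine the best possible modulus on four classical spaces, for every Banach space of objective values.

**Theorem 14.** *Let $X$ be $\ell_p$ or $L_p[0,1]$ with $2<p<\infty$, or let $X$ be $c_0$ or $C[0,1]$ and put $p=\infty$.*

(i) *Suppose that $X$ embeds in $Y$. Then, for a suitable normal cone $C$, some nontrivial Lipschitz $C$-strictly convex objective has exponent $1/2$. For no cone does a nontrivial continuous $C$-convex objective have a larger exponent.*

(ii) *Suppose that $X$ does not embed in $Y$, and let $C$ be any normal cone. Then every nontrivial continuous $C$-convex objective $g$ satisfies $\liminf_{\delta\downarrow0}\delta^{-1/p}\omega_g(\delta)>0$. For $p<\infty$, the exponent $1/p$ is attained by the $C$-strictly convex objective $\|x\|^pe$.*

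*Proof.* In all four cases $(\sum X)_p$ embeds in $X$. For $C[0,1]$, this follows from the Banach–Mazur theorem that every separable Banach space embeds in it.

(i) Since $X\oplus X$ embeds in $X$, the space $X$ embeds in a proper closed subspace of $Y$, and hence in a closed hyperplane $Z$. Let $T:X\to Z$ be such an embedding, with $\|T\|\le1$. Choose $e\notin Z$, and put

$$C=\{z+te:z\in Z,\ \|z\|\le t\}.$$

This cone is normal, $e$ is an interior point, and $\chi(z)=\|z\|$ on $Z$. So (7) holds, and Example 6 gives the exponent $1/2$. Theorem 4 excludes larger exponents.

(ii) Apply Theorem 13 with $E=X$. For $p<\infty$, Clarkson's inequality [14] states that

$$\big\|\tfrac{x+y}2\big\|^p+\big\|\tfrac{x-y}2\big\|^p\le\tfrac12\|x\|^p+\tfrac12\|y\|^p.$$

Hence $\|x\|^pe$ satisfies Theorem 5 with $L=p$, $q=p$, and $\kappa=2^{-p}$. $\square$

The last example shows that Theorem 14(ii) depends on the optimization structure.

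**Example 15.** Let $Y=\mathbf c$ with its usual cone. This space is isomorphic to $c_0$, so it contains no copy of $\ell_p$ or $L_p[0,1]$ for $p<\infty$, and none of $C[0,1]$.

On $\ell_p$ or $L_p[0,1]$ with $4<p<\infty$, no nontrivial continuous $C$-convex objective has an exponent above $1/p$. On $C[0,1]$, none has a uniformly continuous solution mapping. On each of these spaces, Theorem 11 gives equilibrium problems with every exponent below $1/4$.

Those bifunctions are $C$-strictly convex in $y$ and satisfy $f(x,y)+f(y,x)=0$, exactly as the bifunction of a strictly convex optimization problem does. So the equilibrium problems of [3, Theorem 16] can be strictly more stable than all the nontrivial optimization problems of [3, Theorem 17] on the same spaces.

## 5. Conclusions

We have bounded from below the modulus of continuity, with respect to the feasible set, of every nontrivial admissible problem in dimension at least two. For vector optimization on $\ell_p$ and $L_p$, $2<p<\infty$, with normal cones, the best exponent is $1/2$ or $1/p$ according to whether the decision space embeds in the objective space. For normalized Pareto problems on $\ell_p^n$, the corresponding transition occurs at exponentially many criteria.

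Two questions remain open here. We do not know whether the threshold $1/4$ in Theorem 11 is optimal for general separable spaces, or whether condition (iv) of Theorem 13 can be removed.

## References

[1] X. H. Gong, "Continuity of the solution set to parametric weak vector equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 139, pp. 35–46, 2008.

[2] Z. Y. Peng and S. S. Chang, "On the lower semicontinuity of the set of efficient solutions to parametric generalized systems," *Optimization Letters*, vol. 8, pp. 159–169, 2014.

[3] P. Preechasilp and R. Wangkeeree, "A note on continuity of solution set for parametric weak vector equilibrium problems," *Abstract and Applied Analysis*, 2015.

[4] M. Bianchi and R. Pini, "Sensitivity for parametric vector equilibria," *Optimization*, vol. 55, pp. 221–230, 2006.

[5] E. M. Bednarczuk, "Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria," *ESAIM: Proceedings*, vol. 17, pp. 9–18, 2007.

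[6] Z. Y. Peng, "Hölder continuity of solutions to parametric generalized vector quasiequilibrium problems," *Abstract and Applied Analysis*, Article ID 236413, 2012.

[7] E. M. Bednarczuk, "Stability analysis for parametric vector optimization problems," *Dissertationes Mathematicae*, vol. 442, 2007.

[8] L. Q. Anh, K. T. Nguyen, and T. N. Tam, "On Hölder continuity of approximate solution maps to vector equilibrium problems," *Turkish Journal of Mathematics*, vol. 41, pp. 1591–1607, 2017.

[9] J. W. Daniel, "The continuity of metric projections as functions of the data," *Journal of Approximation Theory*, vol. 12, pp. 234–239, 1974.

[10] G. Nordlander, "The modulus of convexity in normed linear spaces," *Arkiv för Matematik*, vol. 4, pp. 15–17, 1960.

[11] J. Borwein, A. J. Guirao, P. Hájek, and J. Vanderwerff, "Uniformly convex functions on Banach spaces," *Proceedings of the American Mathematical Society*, vol. 137, pp. 1081–1091, 2009.

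[12] G. Lancien and M. Raja, "Nonlinear aspects of super weakly compact sets," arXiv:2003.01030.

[13] K. Fan, "A minimax inequality and applications," in *Inequalities III*, O. Shisha, Ed., pp. 103–113, Academic Press, 1972.

[14] J. A. Clarkson, "Uniformly convex spaces," *Transactions of the American Mathematical Society*, vol. 40, pp. 396–414, 1936.

[15] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[16] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, vol. 109, pp. 517–522, 1990.

[17] I. Aharoni, "Every separable metric space is Lipschitz equivalent to a subset of $c_0^+$," *Israel Journal of Mathematics*, vol. 19, pp. 284–291, 1974.

[18] E. L. Lehmann, "Consistency and unbiasedness of certain nonparametric tests," *Annals of Mathematical Statistics*, vol. 22, pp. 165–179, 1951.

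[19] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, vol. 1, American Mathematical Society, 2000.
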